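# Stable Flow Matching is Obstructed by Manifold Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical guarantees for flow matching often require the learned velocity to be one-sided Lipschitz, with a constant whose time integral $\Lambda$ is small. Kumar, Wang and Lin state a near-minimax rate for such an estimator on closed manifolds, with $\Lambda\le\log\log n$. We show that topology rules out this rate for every positive Hölder density on every closed manifold. Let $\kappa$ be the degree of the first nontrivial homotopy group of the manifold. The estimator leaves mass of order at least $e^{-(\kappa+1)\Lambda}$ at a fixed distance from the manifold, so its $W_2$ error is at least of order $(\log n)^{-(\kappa+1)/2}$. The same exponent $\kappa+1$ limits the velocity error of every field, however it is trained. Both exponents are attained on spheres and tori. Finally, for every coupling of noise and data, a polynomially small velocity error requires $\Lambda\gtrsim(\log\log n)^2$.

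## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023) fits a velocity field by least squares and generates samples by following it from Gaussian noise. A small regression error is useful only if the fitted ODE is stable. A standard safeguard is to search among fields that are one-sided Lipschitz with constant $L_t$ at time $t$. We call $\Lambda=\int L_t\,dt$ the *budget*. Errors are then amplified by at most $K=e^\Lambda$. The constraint puts no limit on contraction, so it seems well suited to data on a low-dimensional manifold.

Kumar, Wang and Lin (2026), henceforth KWL, study this estimator with $\Lambda\le\log\log n$, for an $\alpha$-smooth density on a closed $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. They state the $W_2$ rate $n^{-(\alpha+1)/(2\alpha+d)}$, up to logarithms. Their theorem assumes that the true velocity obeys a constraint of the same form. They regard this assumption as technical, so one may ask whether it can be dropped.

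We show that it is never satisfied and that it cannot be dropped. The accuracy of the estimator is limited by
$$\kappa=\min\{k\ge0:\ \text{some continuous map } S^k\to\mathcal M\text{ is not null-homotopic}\}.$$
We always have $\kappa\le d$, by the Hurewicz theorem and $H_d(\mathcal M;\mathbb Z_2)\ne0$. A sphere has $\kappa=d$, a torus has $\kappa=1$, and a disconnected manifold has $\kappa=0$.

The mechanism is the following. Training forces the flow to keep points that are near $\mathcal M$ close to it. A non-contractible $\kappa$-sphere in $\mathcal M$ bounds a disc in $\mathbb R^D$, so some point of that disc is left stranded, together with its neighbours within distance of order $1/K$. The main difficulty is to control the trained flow, since the model is misspecified and the estimator is not close to the true velocity.

### 1.1 List of contributions

- Every field with budget $\Lambda$ has squared velocity error at least $e^{-(\kappa+1+o(1))\Lambda}$ (Theorem 1).
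- The estimator of KWL places mass $\gtrsim K^{-(\kappa+1)}$ far from $\mathcal M$ (Theorem 2). This holds for each fixed target and throughout their range of stability parameters.
- Both exponents are attained on products of spheres, where we solve the constrained problem in closed form (Proposition 4).
- No coupling of noise and data, including optimal transport and rectified couplings, allows a polynomial velocity rate with polylogarithmic $K$ (Theorem 3).

### 1.2 Other relevant literature

The closest observation is due to Stéphanovitch (2026, §5.2). He computes the Jacobian of the true drift for a sphere and notes that its supremum is dominated by a region of negligible mass. This leaves open whether a constrained estimator can ignore that region. Our results give the cost of doing so, on every closed manifold. On a cube there is no such cost: Gao and Jiao (2026) obtain near-minimax rates with a bounded budget. They also prove a lower bound under a two-sided Lipschitz constraint, which comes from limited contraction.

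Cornish et al. (2020) show that bi-Lipschitz constants must diverge when source and target supports are not homeomorphic. For separated modes, isoperimetry gives quantitative bounds on Lipschitz generators (Tanielian et al., 2020; Salmona et al., 2022; Tam et al., 2026). Such arguments cannot prove Theorem 2. The uniform law on a torus is an exact Lipschitz image of a Gaussian, under $x\mapsto(e^{2\pi iF(x_j)})_{j\le d}$ with $F$ the normal distribution function. Our proof therefore has to use the training objective.

Several tools are classical. Singular sets of codimension $\kappa+1$ and averaging over translates come from the theory of Sobolev maps (Hardt and Lin, 1987; Bethuel, 1991). Index bounds at min-max critical points appear in Lazer and Solimini (1988). Lemma 1(b) adapts the extension argument of Minty (1962) and Debrunner and Flor (1964).

### 1.3 Notations

We write $\sigma=1-t$ and $s=\sigma/t$ throughout. The closed ball is $B_r(x)$, and $B_r=B_r(0)$. We put $\mathcal M^r=\{x:\operatorname{dist}(x,\mathcal M)\le r\}$. A map $e$ is *$\ell$-OSL* (one-sided Lipschitz) if
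$$\langle e(x)-e(y),x-y\rangle\le\ell|x-y|^2\quad\text{for all }x,y.$$
For locally Lipschitz $e$ this means $\mu_2(\partial e)\le\ell$ almost everywhere, where $\mu_2$ is the largest eigenvalue of the symmetric part. Constants $c,C>0$ may change between lines. They may depend on the target and the fixed parameters of Section 2, but not on $n$, $\xi$ or $\Lambda$.

## 2 Flow matching

**Linear interpolation.** Let $X_0\sim N(0,I_D)$ and $X_1\sim\pi_1$ be independent, and let $\pi_t$ be the law of $X_t=tX_1+\sigma X_0$. Let $G_s(y)$ and $\Sigma_s(y)$ be the mean and covariance of $X_1$ given $X_1+sX_0=y$. Then $\partial G_s=\Sigma_s/s^2$. With $g_t(x)=G_s(x/t)$, the velocity $v^\star(x,t)=\mathbb E[X_1-X_0\mid X_t=x]$ satisfies
$$v^\star=\frac{g_t(x)-x}{\sigma},\qquad \partial_xv^\star=\frac{t}{\sigma^3}\Sigma_s(x/t)-\frac1\sigma I_D. \tag{1}$$

**Optimization.** Write $\|u\|_t$ for the $L^2(\pi_t)$ norm of $u(\cdot,t)$. With early stopping at $1-\underline t$, the excess flow matching risk is
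$$\mathcal E(u)=\int_0^{1-\underline t}\|u-v^\star\|_t^2\,dt.$$

**Regularity.** A *field with budget $\Lambda$* is a locally bounded Borel map $u$ such that $u(\cdot,t)$ is continuous and $L_t$-OSL, where $L_t\ge0$ and $\int_0^{1-\underline t}L_t\,dt\le\Lambda$. It has a unique forward flow. If $x$ is a trajectory and $y$ is any absolutely continuous curve, Grönwall's inequality gives, for $t\le t'$,
$$|x(t')-y(t')|\le e^{\int_t^{t'}L}\Big(|x(t)-y(t)|+\int_t^{t'}|u(y,\cdot)-\dot y|\Big). \tag{2}$$

### 2.1 Neural network class

Fix $C_{\rm Lip},B_0>0$ and let $\xi=\xi_n\in[C_{\rm Lip}/\log\log n,\,1)$. As in KWL, the class $\mathcal U$ consists of the fields that are continuous in $t$, equal a ReLU network on each of $O(\log n)$ time slabs, and satisfy
$$\|u(\cdot,t)\|_\infty\le\frac{B_0\sqrt{\log n}}{\sigma},\qquad u(\cdot,t)\text{ is }L_t\text{-OSL with }L_t=C_{\rm Lip}\,\sigma^{\xi-1}. \tag{3}$$
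For this class $\Lambda=C_{\rm Lip}/\xi$ and $K=e^\Lambda\le\log n$.

We need only rough bounds on the architecture. For some $b>0$, we assume $\underline t\le n^{-b}$ and that the permitted width and sparsity on each slab lie in $[n^b,n^{1-b}]$. The permitted depth, and the logarithm of the weight bound, lie between $\log n$ and a power of $\log n$. The sizes in Theorem 1 of KWL are of this form whenever $\alpha>0$.

### 2.2 Estimation and sampling

Given $n$ independent pairs $(X_{0,j},X_{1,j})$, with interpolations $X_{t,j}$, put
$$\widehat{\mathcal L}(u)=\frac1n\sum_{j=1}^n\int_0^{1-\underline t}|u(X_{t,j},t)-(X_{1,j}-X_{0,j})|^2\,dt.$$
Fix any $b'>0$. We call $\widehat v\in\mathcal U$ a *near-minimizer* if $\widehat{\mathcal L}(\widehat v)\le\inf_{\mathcal U}\widehat{\mathcal L}+n^{-b'}$. This includes the exact minimizer used by KWL. The estimate $\widehat\pi$ is the law at time $1-\underline t$ of the flow of $\widehat v$ started from $N(0,I_D)$.

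The population counterpart is $u^\circ(\cdot,t)$, the projection of $v^\star(\cdot,t)$ in $L^2(\pi_t)$ onto the closed convex set of maps that are $L_t$-OSL on a set of full measure.

## 3 Theoretical results

We use the following assumptions throughout. They follow from Assumptions 1 and 2 of KWL when their smoothness index is positive.

**Assumption 1.** $\mathcal M\subset B_\rho$ is a compact $C^{1,1}$ submanifold without boundary, of dimension $d\ge1$ and reach $\tau>0$.

**Assumption 2.** $\pi_1$ has a positive density on $\mathcal M$ that is $\alpha$-Hölder for some $\alpha\in(0,1]$.

**Theorem 1 (Velocity field estimation).**

A. The true velocity satisfies
$$\liminf_{t\to1}\ (1-t)^3\sup_x\mu_2\big(\partial_xv^\star(x,t)\big)\ge\frac{\tau^2}{\kappa+1}.$$

B. For each $\varepsilon>0$, all sufficiently large $\Lambda$ and all $\underline t\le1/\Lambda$, every field $u$ with budget $\Lambda$ satisfies
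$$\mathcal E(u)\ge e^{-(\kappa+1+\varepsilon)\Lambda}.$$

The proof is in Appendix B. Morse theory produces a point away from $\mathcal M$ at which the posterior variance is concentrated in at most $\kappa+1$ directions. One of them must expand quickly.

Assumption 3 of KWL asks that $\mu_2(\partial_xv^\star)\le L_\star\sigma^{\xi-1}$. By part A, no target satisfies it with $L_\star$ independent of $n$. Their verification for semi-convex densities needs the posterior potential to have a positive definite Hessian on all of $\mathcal M$, which fails where that potential is largest. By part B, every $u\in\mathcal U$ has $\mathcal E(u)\ge(\log n)^{-(\kappa+1)-o(1)}$.

A wrong velocity can still generate the right distribution. The next theorem shows that training does not produce such a velocity.

**Theorem 2 (Main result).** There is $c>0$, depending only on $\pi_1$ and $C_{\rm Lip}$, such that with probability tending to one every near-minimizer satisfies
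$$\widehat\pi\{x:\operatorname{dist}(x,\mathcal M)\ge\tau/4\}\ge cK^{-(\kappa+1)}$$
and
$$W_2(\widehat\pi,\pi_1)\ge cK^{-(\kappa+1)/2}\ge c(\log n)^{-(\kappa+1)/2}.$$
In particular, the estimator is inconsistent when $\xi$ is fixed.

The proof is in Appendix D. It compares $\widehat v$ with $u^\circ$ (Lemma 5). It also uses the fact that projecting a bounded map onto OSL maps yields sub-Gaussian tails (Lemma 2). This prevents the flow from filling the holes of $\mathcal M$ with points drawn from far out in the source.

| | Targets | Object | Conclusion |
|---|---|---|---|
| Cornish et al. (2020) | mismatched supports | bi-Lipschitz maps | constants diverge |
| Salmona et al. (2022) | separated modes | Lipschitz maps | quantitative lower bounds |
| Gao and Jiao (2026) | cube | two-sided Lipschitz fields | inconsistency for a fixed bound |
| Stéphanovitch (2026) | sphere | true drift | pointwise blow-up |
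| This paper | all closed manifolds | OSL fields, trained estimator | sharp exponent $\kappa+1$ |

*Table 1: Comparison with existing obstructions.*

One might try to avoid the obstruction by pairing noise and data differently. For any coupling $\gamma$ of $N(0,I_D)$ and $\pi_1$, define $\pi_t$, the velocity $v^\gamma$ and the excess risk $\mathcal E_\gamma$ as in Section 2, with $(X_0,X_1)\sim\gamma$.

**Theorem 3 (Arbitrary couplings).** There is $A$, depending only on $\pi_1$, with the following property. Let $\Lambda\ge1$, $R=e^{A\sqrt\Lambda}$ and $\underline t\le R^{-2}$. For every coupling $\gamma$ and every field $u$ with budget $\Lambda$,
$$\mathcal E_\gamma(u)\ge e^{-R^2}.$$

The proof is in Appendix E. When $\underline t\le n^{-b}$, the theorem shows that $\mathcal E_\gamma(u)\le n^{-c}$ requires $\Lambda\gtrsim(\log\log n)^2$, even if $\gamma$ depends on $n$. The factor $K$ then exceeds every power of $\log n$.

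## 4 Example target distributions

The experiments of KWL use spheres and flat tori. Both are of the form
$$\mathcal M=S^{m_1-1}\times\dots\times S^{m_k-1}\times\{0\}\subset\mathbb R^D,\qquad m_i\ge2,$$
for which $\tau=1$ and $\kappa+1=\min_i m_i$.

**Proposition 4 (Sharpness).** Let $\pi_1$ be uniform on such a product.

A. Equality holds in Theorem 1A.

B. There are fields with budget $\Lambda$ and $\mathcal E(u)\le e^{-(\kappa+1-o(1))\Lambda}$ as $\Lambda\to\infty$.

C. Under (3), the flow of $u^\circ$ has $W_2$ error $\asymp K^{-(\kappa+1)/2}$. For $b'$ small enough, so does a network in $\mathcal U$ that is a near-minimizer with probability tending to one.

The proof is in Appendix F. At the largest budget that KWL allow, the best rate among near-minimizers is therefore $(\log n)^{-(d+1)/2}$ on the $d$-sphere. On the $d$-torus it is $(\log n)^{-1}$, for every $d$.

## 5 Discussion

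A one-sided Lipschitz flow can contract onto a manifold at no cost, but it has to expand in order to empty the holes of the manifold. The flow matching objective forces it to attempt this, and $\kappa$ limits how well it succeeds.

These lower bounds concern fields with a small budget. They are not minimax lower bounds: other estimators achieve polynomial rates (Divol, 2022), and we do not rule out such rates for unconstrained flow matching.

**Future work.** We do not know whether $(\log\log n)^2$ is the correct threshold for the best coupling. Also, the exponent $\kappa+1$ is optimal among bounds that depend only on $\kappa$, but a particular embedding may force slower decay.

# Supplementary Materials

## A One-sided Lipschitz fields

**Lemma 1.** Let $\ell\ge0$.

(a) Let $e$ be $\ell$-OSL on $\mathbb R^D$. For each $x$ and $r>0$ there is a ball $B'\subset B_r(x)$ of radius $r/4$ such that $|e(x)|\le4\ell r+4|e(y)|$ for all $y\in B'$.

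(b) An $\ell$-OSL map from a subset of $\mathbb R^D$ into $B_R$ extends to an $\ell$-OSL map from $\mathbb R^D$ into $B_R$.

*Proof.* (a) We may assume $e(x)\ne0$. Centre $B'$ at $x-re(x)/(2|e(x)|)$. For $y\in B'$,
$$\tfrac r4|e(x)|\le\langle e(x),x-y\rangle\le\ell r^2+r|e(y)|.$$

(b) By Zorn's lemma and compactness of $B_R$, it suffices to add one point $x$ to finitely many points $x_i$ with values $e_i$. For a probability vector $\lambda$, put $\bar e=\sum_i\lambda_ie_i\in B_R$. Then
$$\sum_i\lambda_i\langle\bar e-e_i,x-x_i\rangle=\frac12\sum_{i,j}\lambda_i\lambda_j\langle e_i-e_j,x_i-x_j\rangle\le\ell\sum_i\lambda_i|x-x_i|^2.$$
By the minimax theorem, a single vector of $B_R$ satisfies this inequality for all $\lambda$. Take it as $e(x)$. ∎

The extension is measurable, because $\ell x-e(x)$ is monotone and hence continuous almost everywhere.

**Lemma 2 (Tails of the projection).** For any $L_t\ge0$, the function $V(x)=|x+\sigma u^\circ(x,t)|$ satisfies $\int e^{V^2/2\rho^2}d\pi_t\le2$.

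*Proof.* The map $g^\circ=x+\sigma u^\circ$ is the projection of $g_t$ onto the $(1+\sigma L_t)$-OSL maps, and $|g_t|\le\rho$. Fix $\lambda\ge0$. By Lemma 1(b), there is a competitor $g'$ with $|g'|^2\le\lambda$ that equals $g^\circ$ almost everywhere on $\{V^2\le\lambda\}$. The projection inequality gives
$$\int\langle g^\circ-g_t,g^\circ-g'\rangle\,d\pi_t\le0.$$
The integrand vanishes on $\{V^2\le\lambda\}$. Elsewhere it equals
$$\tfrac12\big(V^2-|g'|^2+|g^\circ-g'|^2\big)-\langle g_t,g^\circ-g'\rangle\ge\tfrac12(V^2-\lambda-\rho^2).$$
So $h(\lambda)=\int(V^2-\lambda)_+\,d\pi_t$ satisfies $h(\lambda)\le\rho^2\pi_t(V^2>\lambda)$. The right side is at most $\rho^2$, and equals $-\rho^2h'(\lambda)$ almost everywhere. Hence $h(\lambda)\le\rho^2e^{-\lambda/\rho^2}$, and
$$\int e^{V^2/2\rho^2}d\pi_t=1+\frac{h(0)}{2\rho^2}+\frac1{4\rho^4}\int_0^\infty e^{\lambda/2\rho^2}h(\lambda)\,d\lambda\le2.\qquad∎$$

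## B Velocity field

### B.1 Properties

We use three standard facts about positive reach (see Federer, 1959, §4).

- For $h<\tau$, the nearest-point map $P:\mathcal M^h\to\mathcal M$ is $\tau/(\tau-h)$-Lipschitz.
- For $p,q\in\mathcal M$, we have $\operatorname{dist}(q-p,T_p\mathcal M)\le|q-p|^2/2\tau$.
- Within a fixed distance of each of its points, $\mathcal M$ is a graph over the tangent space with uniformly bounded $C^{1,1}$ norm.

In particular, $\pi_1(B_r(p))\ge cr^d$ for $p\in\mathcal M$ and $r\le1$. We fix a map $\varphi:S^\kappa\to\mathcal M$ that is not null-homotopic. After smoothing and applying $P$, we may take it to be Lipschitz.

**Lemma 3 (Near the manifold).** If $s\le1$ and $h=\operatorname{dist}(y,\mathcal M)\le\tau/2$, then
$$|G_s(y)-P(y)|\le Cs(h+s^\alpha),\qquad \Sigma_s(y)\preceq s^2\big(1+C(h+s^\alpha)\big)I_D.$$
Moreover, for $s\le h\le\tau/4$, the map $G_s$ is $(1+C(h+s^\alpha))$-Lipschitz on $\mathcal M^h$.

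*Proof.* Put $p=P(y)$. For $q\in\mathcal M$,
$$|y-q|^2=h^2+(1+\vartheta(q))|q-p|^2,\qquad|\vartheta|\le h/\tau\le\tfrac12.$$
So the posterior is proportional to $\exp(-(1+\vartheta)|q-p|^2/2s^2)\,\pi_1(dq)$.

Near $p$, write $q=p+sz+O(s^2|z|^2)$, with $z\in T_p\mathcal M$ and a normal remainder. Then $\pi_1(dq)$ is proportional to $(1+O(s^\alpha|z|^\alpha))\,dz$. The exponent has absolute value at least $|z|^2/4$, and this value differs from $|z|^2/2$ by $O(h|z|^2+s^2|z|^4)$. The weight of $z$ is therefore
$$e^{-|z|^2/2}+O\big((h+s^\alpha)(1+|z|)^4e^{-|z|^2/4}\big).$$
Its integral is bounded below, since $\vartheta\le1/2$. The rest of $\mathcal M$ contributes $O(e^{-c/s^2})$ to the moments of order at most two. Hence the first two moments of $(q-p)/s$ are within $C(h+s^\alpha)$ of those of a standard Gaussian on $T_p\mathcal M$. This proves both bounds.

Now let $y,y'\in\mathcal M^h$. If $|y-y'|\le s$, integrate $\partial G_s=\Sigma_s/s^2$ along the segment, which lies in $\mathcal M^{2h}$. Otherwise, combine the first bound with the Lipschitz bound for $P$. ∎

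**Lemma 4 (Inside a hole).** There are $r_*\ge\tau$ and points $y_s$ such that, as $s\to0$,
$$\operatorname{dist}(y_s,\mathcal M)\to r_*,\qquad\liminf\lambda_{\max}(\Sigma_s(y_s))\ge\frac{r_*^2}{\kappa+1}.$$

*Proof.* Let $r_*$ be the infimum of the $r$ for which $\varphi$ is null-homotopic in $\mathcal M^r$. The retraction $P$ shows that $r_*\ge\tau$. Also $r_*\le2\rho$, because $\mathcal M^{2\rho}\supset B_\rho$. Define
$$f(y)=-s^2\log\int e^{-|y-q|^2/2s^2}\pi_1(dq)+\langle\eta,y\rangle,$$
where $|\eta|\le s$ is chosen by Sard's theorem so that $f$ is a Morse function. Then
$$\nabla f=y-G_s(y)+\eta,\qquad\nabla^2f=I_D-\Sigma_s/s^2.$$
We have $f\ge\frac12\operatorname{dist}(y,\mathcal M)^2-s|y|$, and $f\to\frac12\operatorname{dist}(\cdot,\mathcal M)^2$ locally uniformly as $s\to0$.

Fix a small $\delta>0$. Choose regular values $c_\pm$ of $f$, with $\sqrt{2c_\pm}$ between $r_*\pm\delta$ and $r_*\pm2\delta$. For small $s$,
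$$\mathcal M\subset\{f\le c_-\}\subset\mathcal M^{r_*-\delta/2},\qquad\mathcal M^{r_*+\delta/2}\subset\{f\le c_+\}.$$
Thus $\varphi$ is null-homotopic in $\{f\le c_+\}$ but not in $\{f\le c_-\}$.

Up to homotopy, the larger of these compact sets is obtained from the smaller by attaching one cell for each critical point between the two levels, of dimension equal to its index (Milnor, 1963, §3). If all the indices were at least $\kappa+2$, cellular approximation would push the null-homotopy into the smaller set. So one of these critical points, say $y$, has index at most $\kappa+1$.

At this point $|\operatorname{dist}(y,\mathcal M)-r_*|\le3\delta$ for small $s$. At most $\kappa+1$ eigenvalues of $\Sigma_s(y)$ exceed $s^2$. Since $|G_s(y)-y|\le s$, we also have $\operatorname{tr}\Sigma_s(y)\ge\operatorname{dist}(y,\mathcal M)^2-s^2$. Therefore
$$\lambda_{\max}(\Sigma_s(y))\ge\frac{(r_*-3\delta)^2-(D+1)s^2}{\kappa+1}.$$
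Let $\delta\to0$ slowly with $s$. ∎

### B.2 Proof of Theorem 1

Put $\theta=r_*^2/(\kappa+1)$. By (1) and Lemma 4, there is a unit vector $e=e_t$ such that
$$\langle e,\partial_xv^\star e\rangle\ge(\theta-o(1))\sigma^{-3}$$
at the point $ty_s$. This proves part A.

The second derivatives of $v^\star$ are $t^2\sigma^{-5}$ times third posterior cumulants, so they are $O(\sigma^{-5})$. The same lower bound therefore holds on a cube $Q$ of side $\sigma^3$, centred at $ty_s$, with an edge parallel to $e$. On $Q$, the density of $\pi_t$ is at least $\exp(-(r_*^2+o(1))/2\sigma^2)$.

Fix $\delta\in(0,1/4)$, and call $t$ *deficient* if $L_t\le(1-\delta)\theta\sigma^{-3}$. For deficient $t$ near $1$, the function $\langle e,v^\star-u\rangle$ increases on $Q$ at rate at least one in direction $e$. Hence $\int_Q|u-v^\star|^2dx\ge\sigma^{3(D+2)}/12$. So there is $\sigma_\delta>0$, independent of $u$, such that
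$$\|u-v^\star\|_t^2\ge\exp\big(-(1+\delta)r_*^2/2\sigma^2\big)\quad\text{for deficient }t\text{ with }\sigma\le\sigma_\delta.$$

Define $\sigma_*$ by $(1-2\delta)\theta/(2\sigma_*^2)=\Lambda$. For large $\Lambda$ we have $\underline t\le\sigma_*<\sigma_\delta$ and
$$\int_{\sigma_*}^{\sigma_\delta}(1-\delta)\theta\sigma^{-3}d\sigma\ge\Lambda+1.$$
The non-deficient times contribute at most $\Lambda$ to this integral. So the deficient times in this range have measure at least $c\sigma_*^3$, and
$$\mathcal E(u)\ge c\Lambda^{-3/2}\exp\Big(-\frac{1+\delta}{1-2\delta}(\kappa+1)\Lambda\Big).$$
Taking $\delta$ small proves part B. ∎

## C Estimation in the constrained class

**Lemma 5.** Let $\omega=n^{-c_1}$, with $c_1>0$ sufficiently small. With probability tending to one, every near-minimizer satisfies
$$\int_0^{1-\omega}\|\widehat v-u^\circ\|_t^2\,dt\le C\omega.$$

*Proof.* Let $\mathcal L_\omega$ and $\widehat{\mathcal L}_\omega$ be the population and empirical losses on $[0,1-\omega]$. Note that $\mathcal L_\omega(u^\circ)\le\mathcal L_\omega(0)\le C$. We first construct $\widetilde u\in\mathcal U$ that vanishes after time $1-\omega$ and satisfies
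$$\mathcal L_\omega(\widetilde u)\le\mathcal L_\omega(u^\circ)+C\omega. \tag{4}$$

**Step 1: truncation.** Restrict $u^\circ(\cdot,t)$ to the set where $|u^\circ|\le B_0\sqrt{\log n}/\sigma$, and extend it by Lemma 1(b). The measurable selection theorem lets us do this measurably in $t$. By Lemma 2, $\sigma|u^\circ(X_t,t)|$ is sub-Gaussian uniformly in $t$. So the change has $\|\cdot\|_t$ norm at most $Cn^{-c}/\sigma$, and the loss increases by $O(\omega)$ if $c_1$ is small. On $[0,1-\omega]$ the new field is bounded by $\omega^{-2}$.

**Step 2: cutoff.** Multiply by $\mathbf 1_{[\omega,1-2\omega]}(t)\,\chi(\omega^4x)$, where $\chi$ is a fixed smooth cutoff with values in $[0,1]$, equal to one on $B_1$. This adds $O(\omega^2)$ to the OSL constant. For $\lambda\in[0,1]$,
$$|\lambda u-\dot X_t|^2\le|u-\dot X_t|^2+(1-\lambda)|\dot X_t|^2,$$
so the loss again increases by $O(\omega)$.

**Step 3: smoothing.** Mollify in $(x,t)$ at scale $\delta=\omega^N$, with $N$ a large constant. Up to an additive constant, the loss is
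$$\iint\big(|u|^2\pi_t-2\langle u,\pi_tv^\star\rangle\big)\,dx\,dt.$$
Near the support of the field, the first derivatives of $\pi_t$ and $\pi_tv^\star$ are bounded by a fixed power of $1/\omega$, and so is the volume. Translating the field by at most $\delta$ thus changes the loss by $O(\omega)$. By convexity, mollification increases it by $O(\omega)$.

**Step 4: a network.** Interpolate linearly on the Kuhn triangulation of $\mathbb R^{D+1}$ with mesh $\delta^3$. This changes the field and its derivative by $O(\omega^{-2}\delta)$. Both bounds in (3) are bounded below, and they vary by a factor $1+O(\delta/\omega)$ over a time $\delta$. So (3) now holds up to a factor $1+\omega$. Dividing by $1+\omega$ gives a field $\widetilde u$ satisfying (3) and (4).

This field is a combination of $\omega^{-O(1)}$ rescaled translates of the hat function
$$\big(1-\max(0,z_1,\dots,z_{D+1})+\min(0,z_1,\dots,z_{D+1})\big)_+,$$
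which is a ReLU network of constant size. For small $c_1$, we can use this one network on every slab, so $\widetilde u\in\mathcal U$.

**Step 5: uniform convergence.** Networks of depth $\mathsf L$, width $\mathsf W$, sparsity $\mathsf S$ and weight bound $\mathsf B$ have sup-norm entropy $O(\mathsf{SL}\log(\mathsf{LWB}n))$ at radius $1/n$ on a cube of side $n$ (Suzuki, 2019, Lemma 3). Summed over the slabs, this is $n^{1-b+o(1)}$.

On $\{|X_0|\le\log n\}$, the loss of one pair over $[0,1-\omega]$ is at most $\omega^{-2}$. The complementary event has superpolynomially small probability and expected loss. Hoeffding's inequality and a union bound give
$$\sup_{\mathcal U}|\widehat{\mathcal L}_\omega-\mathcal L_\omega|\le\omega$$
with probability tending to one, for small $c_1$. With probability tending to one, we also have $\widehat{\mathcal L}(\widetilde u)\le\widehat{\mathcal L}_\omega(\widetilde u)+C\omega$. Taking $c_1\le b'$,
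$$\mathcal L_\omega(\widehat v)\le\widehat{\mathcal L}(\widehat v)+\omega\le\widehat{\mathcal L}(\widetilde u)+2\omega\le\mathcal L_\omega(u^\circ)+C\omega.$$
The projection inequality $\|\widehat v-u^\circ\|_t^2\le\|\widehat v-v^\star\|_t^2-\|u^\circ-v^\star\|_t^2$ completes the proof. ∎

On the same event, $\inf_{\mathcal U}\widehat{\mathcal L}\ge\mathcal L_\omega(u^\circ)-\omega$. Hence
$$\widehat{\mathcal L}(\widetilde u)\le\inf_{\mathcal U}\widehat{\mathcal L}+C\omega. \tag{5}$$
This inequality does not need $c_1\le b'$.

## D Proof of Theorem 2

We work on the event of Lemma 5. Put $\Delta_t=\|\widehat v-u^\circ\|_t$, so that $\int_0^{1-\omega}\Delta_t\,dt\le C\sqrt\omega$. Along a trajectory $x(t)$ of $\widehat v$, write
$$\zeta(t)=\operatorname{dist}(x(t),t\mathcal M)/\sigma.$$
Let $\sigma_0$ be a small constant, depending on $\pi_1$ and $C_{\rm Lip}$, with $\sigma_0(\rho+1)\le\tau/8$. Put $T_0=1-\sigma_0$.

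**Step 1: late times.** Set $r=\min(\tau,1)/(32K)\ge c/\log n$. Apply Chernoff's bound on an $r/2$-net of $\mathcal M$. With probability tending to one, for each $p\in\mathcal M$ at least $cr^dn$ training pairs satisfy $|X_{1,j}-p|\le r$ and $|X_{0,j}|\le1$.

With probability tending to one, we also have $\widehat{\mathcal L}(\widehat v)\le\widehat{\mathcal L}(0)+1\le C$. So one of these pairs has loss at most $C_0r^{-d}$, where $C_0\ge1$ depends only on $\pi_1$. Define
$$\sigma_1=\min\{\sigma_0,\ r^{d+2}/C_0\},\qquad T_1=1-\sigma_1.$$

Suppose $\zeta(T_1)\le1$. Choose $p\in\mathcal M$ with $|x(T_1)-T_1p|\le\sigma_1$, and a pair $j$ as above. Apply (2) to the training segment $X_{t,j}$. By Cauchy–Schwarz, for $t\in[T_1,1-\underline t]$,
$$|x(t)-X_{t,j}|\le K\big(r+2\sigma_1+(\sigma_1C_0r^{-d})^{1/2}\big)\le4Kr\le\tau/8.$$
The segment lies in $\mathcal M^{\tau/8}$ at these times, so $x(t)\in\mathcal M^{\tau/4}$.

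**Step 2: intermediate times.** We claim that $\zeta(T_0)\le1/2$ implies $\zeta\le1$ on $[T_0,T_1]$.

If $\xi>\alpha/4$, then $K\le e^{4C_{\rm Lip}/\alpha}$. Choosing $\sigma_0$ small makes $\sigma_1=\sigma_0$, and there is nothing to prove. So let $\xi\le\alpha/4$.

For $\sigma\le\sigma_0$, extend $G_s$ from $\mathcal M^{\sqrt s}$ by Kirszbraun's theorem and project its values onto $B_\rho$. Call the result $\widetilde G$. By Lemma 3, the map $w(x)=(\widetilde G(x/t)-x)/\sigma$ is OSL with constant
$$C\sigma^{\alpha/2-1}\le C_{\rm Lip}\sigma^{\alpha/4-1}\le L_t.$$
It agrees with $v^\star$ at $X_t$ whenever $|X_0|\le s^{-1/2}$. Since $u^\circ$ is the projection,
$$\|u^\circ-v^\star\|_t\le\|w-v^\star\|_t\le\frac{2\rho}{\sigma}\,\mathbb P(|X_0|>s^{-1/2})^{1/2}\le\sigma^{D+1}.$$

By (1), the difference $e=\widehat v-v^\star$ is $(C_{\rm Lip}+1)/\sigma$-OSL. Within distance $2\sigma$ of $t\mathcal M$, the density of $\pi_t$ is at least $c\sigma^{d-D}\ge c$. Apply Lemma 1(a) with radius $\sigma^2$ and average over $B'$. While $\zeta\le1$, this gives
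$$|e(x(t),t)|\le C\sigma+C\sigma^{-D}\|e\|_t\le C\sigma+C\sigma^{-D}\Delta_t.$$

For fixed $p$,
$$\frac d{dt}\,\frac{x-tp}{\sigma}=\frac{g_t(x)-p}{\sigma^2}+\frac e\sigma.$$
Use this with $p=P(x/t)$, and apply Lemma 3 with $h=\zeta s\le s$. While $\zeta\le1$, we obtain almost everywhere
$$\dot\zeta\le C\sigma^{\alpha-1}+C\sigma^{-D-1}\Delta_t,$$
with $C$ independent of $\sigma_0$. The integral over $[T_0,T_1]$ is at most $C\sigma_0^\alpha+C\sigma_1^{-D-1}\sqrt\omega$. Since $\sigma_1\ge c(\log n)^{-d-2}$, it is below $1/2$ for small $\sigma_0$ and large $n$. This proves the claim.

From now on $\sigma_0$ is fixed. Steps 1 and 2 together show that
$$\operatorname{dist}(x(T_0),T_0\mathcal M)\le\sigma_0/2\ \Longrightarrow\ x(t)\in\mathcal M^{\tau/4}\text{ for all }t\in[T_0,1-\underline t]. \tag{6}$$

**Step 3: topology.** Let $\Phi$ be the flow map from $T_0$ to $1-\underline t$. It is $K$-Lipschitz. Put
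$$E=\{x\in B_{\rho+1}:\operatorname{dist}(\Phi(x),\mathcal M)\ge\tau/4\}.$$
On the unit disc $\mathbb D\subset\mathbb R^{\kappa+1}$, define the Lipschitz map $F(w)=T_0|w|\varphi(w/|w|)$.

Let $z\in\mathbb R^D$ with $|z|\le\sigma_0/2$. On $\partial\mathbb D$, the map $\Phi(F+z)$ is homotopic to $\varphi$ within $\mathcal M^{\tau/4}$. To see this, join $\varphi$ to $T_0\varphi+z$ by segments, then follow the flow and use (6).

If $\Phi(F+z)$ mapped all of $\mathbb D$ into $\mathcal M^{\tau/2}$, composing with $P$ would contract $\varphi$ in $\mathcal M$. So some point of $\mathbb D$ is mapped outside $\mathcal M^{\tau/2}$. Every $w\in\mathbb D$ within $c/K$ of that point has $F(w)+z\in E$. Integrating over $z$ gives
$$cK^{-(\kappa+1)}\le\int_{\mathbb D}\int_{|z|\le\sigma_0/2}\mathbf 1_E(F(w)+z)\,dz\,dw\le\operatorname{vol}(\mathbb D)\operatorname{vol}(E). \tag{7}$$

**Step 4: early times.** It remains to show that $E$ is not reached only from the far tail of the source. Let $t\le T_0$. The density of $\pi_t$ on $B_1(x)$ is at least $e^{-C(1+|x|)^2}$. By Lemma 2 and Jensen's inequality, the average of $|u^\circ|$ over any ball of radius $1/4$ in $B_1(x)$ is at most $C(1+|x|)$. Lemma 1(a), applied to $\widehat v$, then gives
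$$|\widehat v(x,t)|\le C_1(1+|x|)+C(R)\Delta_t\qquad(|x|\le R),$$
where $C_1$ does not depend on $R$.

Take $R=(\rho+3)e^{C_1}$, and run a trajectory backward from a point of $B_{\rho+1}$ at time $T_0$. As long as it stays in $B_R$, Grönwall's inequality gives
$$1+|x(t)|\le(\rho+2+o(1))e^{C_1}<R.$$
So it never leaves $B_R$.

The flow map $\Psi$ from $0$ to $T_0$ is a bijection, since $\widehat v$ is Lipschitz in $x$. We have just shown that $\Psi^{-1}(E)\subset B_R$. Since $L_t\le C_{\rm Lip}/\sigma$, the map $\Psi$ is $\sigma_0^{-C_{\rm Lip}}$-Lipschitz, so $\operatorname{vol}(\Psi^{-1}E)\ge c\operatorname{vol}(E)$. The Gaussian density is bounded below on $B_R$, and (7) gives the first claim.

Every coupling of $\widehat\pi$ with $\pi_1$ moves this mass by at least $\tau/4$, which gives the second claim. ∎

## E Proof of Theorem 3

Suppose $\mathcal E_\gamma(u)<e^{-R^2}$. We derive a contradiction for large $A$. The constants below do not depend on $A$ or $\gamma$. Put $\tau_1=\min(\tau,1)$ and $\delta=\tau_1/(32K)$, and let $\Phi_t$ be the flow of $u$ from time $0$.

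The laws $\pi_t$ solve the continuity equation with the square-integrable field $v^\gamma$. By the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), there is a random absolutely continuous curve $Y$ with $Y_t\sim\pi_t$ and $\dot Y_t=v^\gamma(Y_t,t)$.

We have $x+\sigma v^\gamma(x,t)=\mathbb E[X_1\mid X_t=x]\in B_\rho$. Hence $|\frac d{dt}(Y_t/\sigma)|\le\rho/\sigma^2$, and so $|Y_t-\sigma Y_0|\le\rho$. Put
$$\Xi=\int_0^{1-\underline t}|u-v^\gamma|(Y_t,t)\,dt,\qquad\text{so that }\ \mathbb E\,\Xi^2\le e^{-R^2}.$$

**Step 1: shadowing.** Fix $r\in[\sqrt R,R]$, a point $x\in B_r$ and a time $t$. Since $\log(1/\delta)\le C+(\log R)^2/A^2$, for large $A$ we have
$$\mathbb P(|Y_0-x|\le\delta)\ge c\delta^De^{-(r+1)^2/2}\ge e^{-2r^2/3},$$
while
$$\mathbb P(\Xi>\delta)+\mathbb P\big(\operatorname{dist}(Y_t,t\mathcal M)>2r\sigma\big)\le\delta^{-2}e^{-R^2}+\mathbb P(|X_0|>2r)<e^{-2r^2/3}.$$
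So some curve lies in the first event and avoids the other two. For that curve, (2) gives $|\Phi_t(x)-Y_t|\le2K\delta=\tau_1/16$. Therefore, for all $x\in B_r$ and all $t$,
$$|\Phi_t(x)-\sigma x|\le\rho+1,\qquad\operatorname{dist}(\Phi_t(x),\mathcal M)\le\tau/16+3r\sigma. \tag{8}$$

**Step 2: one time window.** Take $t=1-(2\rho+1)/r$ and $t'=1-\tau_1/(8r)$. For large $A$ we have $0<t<t'\le1-\underline t$.

Let $z\in B_\rho$. By (8), the map $x\mapsto x+(z-\Phi_t(x))/\sigma$ sends $B_r$ into itself. Brouwer's theorem gives $z\in\Phi_t(B_r)$. Applying (8) at time $t'$, we see that the flow map $\Psi$ from $t$ to $t'$ sends all of $B_\rho$ into $\mathcal M^{\tau/2}$.

Thus $P\circ\Psi|_{\mathcal M}$ is null-homotopic. If $|\Psi(p)-p|\le\tau/2$ held for all $p\in\mathcal M$, this map would also be homotopic to the identity. That is impossible, because $\mathcal M$ is not contractible. So some $p\in\mathcal M$ is moved by more than $\tau/2$.

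Put $K_r=\exp\int_t^{t'}L$. All points within $\tau/(8K_r)$ of $p$ are moved by at least $\tau/4$, so
$$\mathbb E|\Psi(X_1)-X_1|\ge cK_r^{-d}.$$
On the other hand, $X_t$ and $Y_t$ have the same law, so (2) gives
$$\mathbb E|\Psi(X_1)-X_1|\le2K_r\,\mathbb E|X_1-X_t|+\mathbb E|Y_{t'}-Y_t|+K_r\,\mathbb E\,\Xi\le CK_r/r.$$
Comparing the two bounds,
$$\int_t^{t'}L\ge\frac{\log(cr)}{d+1}\ge c\log R.$$

**Step 3: summation.** Let $r$ run through a geometric progression in $[\sqrt R,R]$ with ratio $8(2\rho+1)/\tau_1$. This gives at least $c\log R$ windows with disjoint interiors. Hence $\Lambda\ge c(\log R)^2=cA^2\Lambda$, which is false for large $A$. ∎

## F Proof of Proposition 4

**The true field.** The coordinate blocks are independent. In the flat block, $v^\star=-x/\sigma$. In a spherical block $\mathbb R^m$, the posterior is a von Mises–Fisher law. So $v^\star=a_t(|x|)\,x$, where
$$1+\sigma a_t(r)=H(tr/\sigma^2)/r,\qquad H=I_{m/2}/I_{m/2-1}<1.$$
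The product formula for Bessel functions (Watson, 1944, §15.41) gives $H(z)/z=\sum_l2/(z^2+j_l^2)$, where the $j_l$ are the positive zeros of $J_{m/2-1}$. So $H(z)/z$ decreases from $1/m$, and $H'\le H/z$. Combining this with $H'=1-H^2-(m-1)H/z$ yields $H\ge z/(z+m)$. Thus $a_t$ is nonincreasing, and
$$\frac1{r+m\sigma^2/t}\le1+\sigma a_t(r)\le\min\Big\{\frac1r,\frac t{m\sigma^2}\Big\}. \tag{9}$$

The eigenvalues of the Jacobian are $a_t$ and $a_t+ra_t'$. Their supremum is $a_t(0)=t/(m\sigma^3)-1/\sigma$. The smallest block gives part A.

**The constrained minimizer.** For any $L_t\ge0$, we claim that $u^\circ$ equals $v^\star$ in the flat block, and that in spherical block $i$,
$$u_i^\circ(x,t)=\min\{L_t,a_t(|x_i|)\}\,x_i. \tag{10}$$
This field is $L_t$-OSL, because $a_t$ is nonincreasing. By uniqueness, the projection commutes with each reflection $x_i\mapsto-x_i$. The OSL inequality between a point and its reflection then forces $\langle u_i^\circ,x_i\rangle\le L_t|x_i|^2$. At each point, (10) is the vector closest to $v^\star$ that satisfies these inequalities. This proves the claim.

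**Part B.** Put $m=\kappa+1$ and $\sigma_*=(2m\Lambda)^{-1/2}$. Use (10) with $L_t=1/(m\sigma^3)$ for $\sigma\ge\sigma_*$, and $L_t=\sqrt{\Lambda/\sigma}$ otherwise. The budget is at most $\Lambda+O(\Lambda^{1/4})$.

By (9), this field differs from $v^\star$ only if $\sigma<\sigma_*$ and some spherical block has $|x_i|<1/(1+\sigma L_t)$. Each spherical block of $X_t$ has norm at least $t-\sigma|X_0|$. So at $x=X_t$, a difference forces
$$|X_0|\ge(\sigma+1/L_t)^{-1}-1\ge(1-o(1))/\sigma_*.$$
Also $|u^\circ-v^\star|\le|v^\star|$. Conditional Jensen's inequality gives
$$\mathcal E(u^\circ)\le\mathbb E\big[|X_1-X_0|^2;\ |X_0|\ge(1-o(1))/\sigma_*\big]\le e^{-(m-o(1))\Lambda}.$$
Reducing $\Lambda$ by $O(\Lambda^{1/4})$ proves part B.

**Part C, population flow.** Take $L_t$ from (3). The flow of (10) preserves the direction in each block, and $x\mapsto((x_i/|x_i|)_i,0)$ sends the Gaussian to $\pi_1$. The flat block is multiplied by $\sigma$. So it suffices to follow the radius $r(t)$ in a spherical block $\mathbb R^m$. By (9),
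$$\sigma r(0)\le r(t)\le\min\{Kr(0),\ t+\sigma r(0)\}.$$
The event $r(0)\le1/(2K)$ in the smallest block gives the lower bound.

If $\xi>1/2$, then $K$ is bounded and the upper bound is immediate. Otherwise put $\underline r(t)=\exp(-\Lambda\sigma^\xi)$, so that $\dot{\underline r}=L_t\underline r$. The number $y=\sigma L_t$ lies in $[C_{\rm Lip}\sqrt\sigma,C_{\rm Lip}]$, and $\underline r\le e^{-2y}$. Hence, for $\sigma$ below a constant $\sigma_2$,
$$(\underline r+m\sigma^2/t)(1+y)\le e^{-y}+C\sigma^2\le1.$$
By (9), $a_t(\underline r)\ge L_t$, so $\underline r$ is a trajectory for $\sigma\le\sigma_2$.

Moreover, $\underline r(1-\sigma_2)\le\sigma_2^{-C_{\rm Lip}}/K$. Trajectories do not cross, so $r(0)\ge C/K$ implies $r(t)\ge\underline r(t)\ge1-\Lambda\sigma^\xi$. The remaining initial points have probability $O(K^{-m})$. The $W_2$ error at time $t$ is therefore at most
$$C\big(K^{-(\kappa+1)/2}+\Lambda\sigma^\xi\big). \tag{11}$$
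If $\sigma\le n^{-c}$, then $\sigma^\xi\le\exp(-c'\log n/\log\log n)$. This is smaller than every power of $1/\log n$, so the second term is negligible.

**Part C, network.** By (5), the network $\widetilde u$ is a near-minimizer for any $b'<c_1$, with probability tending to one.

Let $R_n=\frac12B_0\sqrt{\log n}$. Since $|u^\circ|\le(\rho+|x|)/\sigma$, the truncation in Lemma 5 does not alter $u^\circ$ near $B_{R_n}$. There, $u^\circ$ is Lipschitz in $(x,t)$ for $t\le1-\omega$, with constant $\omega^{-O(1)}$. Taking $N$ large in that lemma gives
$$\widetilde u=\lambda(t)u^\circ+O(\omega)\quad\text{on }B_{R_n}.$$
Here $0\le\lambda\le1$, with $\lambda=1/(1+\omega)$ on $[2\omega,1-3\omega]$ and $\lambda=0$ after $1-\omega$.

Let $Z$ follow $u^\circ$ from $X_0$ until time $1-3\omega$, and then stay still. Suppose $|X_0|\le R_n/2$, so that $Z$ remains in $B_{R_n}$. On $[1-3\omega,1-\omega]$ its spherical radii are at most $1+3\omega|X_0|$, and (9) gives $|u^\circ(Z_t,t)|\le C(L_t+R_n)$. Consequently,
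$$\int_0^{1-\underline t}|\widetilde u(Z_t,t)-\dot Z_t|\,dt\le C\big(\omega^\xi+\omega\log^{3/2}n\big).$$
By (2), the flow of $\widetilde u$ ends within $K$ times this distance of $Z$, which is negligible.

The event $|X_0|>R_n/2$ has probability at most $n^{-c}$, and (3) bounds all displacements under $\widetilde u$ by $C\log^{3/2}n$. Its contribution is negligible too. The upper bound now follows from (11) at $\sigma=3\omega$, and the lower bound from Theorem 2. ∎
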